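# KY FAN MINIMAX INEQUALITIES ON DENSE SETS WITH FEW DIAGONAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_0$ be a compact convex set with a self-segment-dense subset $D$. For a set-valued mapping $F$ with suitable lower semicontinuity and proper quasiconcavity, C.-L. Zhang bounded a section $F(X_0,y_0)$ by the supremum of the whole diagonal. Under the same semicontinuity and quasiconcavity assumptions, and for any convex ordering cone, we find $y_0$ such that each totally bounded part of the section is dominated, with arbitrarily small error, by finitely many diagonal values taken arbitrarily near $y_0$. For single-valued mappings, $\min\{\dim X_0+1,d+2\}$ values suffice, where $d$ is the supremum of the dimensions of the convex subsets of $D$. In normed spaces this number is optimal for every $D$. For set-valued mappings we obtain bounds by Helly numbers. We apply the results to a mixed vector variational inequality.

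*Keywords.* Minimax inequality, set-valued mapping, self-segment-dense set, Helly number.

## 1. Introduction and preliminaries

The minimax inequality of Fan [3] has been extended to vector-valued mappings by Li and Wang [11] and to set-valued mappings by Y. Zhang and S. J. Li [13], among others. A common hypothesis in this subject is Ferro's proper quasiconcavity [4], [5]. László and Viorel [10] showed that several of Fan's hypotheses are needed only on a self-segment-dense subset $D$ of the domain $X_0$. László [9] treated vector equilibrium problems on such sets, and other density conditions were considered in [7] and [8]. For a Banach space ordered by a strongly minihedral cone, C.-L. Zhang [12, Theorem 2.1] obtained a point $y_0$ with

$$\sup_{x\in X_0}F(x,y_0)\le \sup_{x\in X_0}F(x,x), \tag{1.1}$$

assuming upper boundedness and conditions (i)–(iii) of Theorem 2.1 below.

In a partially ordered space, the right side of (1.1) may lie far above every value on the diagonal. We therefore ask how many diagonal values are needed to dominate a section. For jointly continuous mappings on the whole domain, comparison with individual diagonal values is the theme of [11] and [13]. The hypotheses of [12] allow a discontinuous diagonal, and then one value need not suffice. The results on dense sets in [9], [10], and [12] compare the section with a bound or a cone fixed in advance. To our knowledge, the number of diagonal values has not been studied.

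We keep conditions (i)–(iii) and drop boundedness, local convexity, and the minihedral assumption. Domination is meant in the approximate sense of Definition 1.5. Our main findings are the following.

- For single-valued mappings, $\min\{\dim X_0+1,d(D)+2\}$ values suffice, where $d(D)$ is the supremum of the dimensions of the convex subsets of $D$. In particular, two values suffice in every dimension if $D$ is countable. In normed spaces the formula is optimal for every pair $(X_0,D)$.
- For set-valued mappings on an $n$-dimensional domain, $n+1$ values suffice if $D$ is convex or consists of all rational points of the domain. For every self-segment-dense $D$, $2n$ values suffice if quasiconcavity is assumed for all finite convex combinations. Both bounds are attained. With the two-point definition alone there is no uniform bound, even in the plane.

In all cases the diagonal values are taken arbitrarily near $y_0$, and (1.1) follows.

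Throughout, $X$ and $V$ are real Hausdorff topological vector spaces, and $C\subset V$ is a convex cone containing $0$. We write $u\le v$ if $v-u\in C$. The set $X_0\subset X$ is compact and convex, and $n=\dim X_0\in\{1,2,\dots,\infty\}$. The dimension of a set is that of its affine hull, and $\operatorname{ri}$ denotes relative interior. Set-valued mappings have nonempty values. Neighborhoods of points of $X_0$, and semicontinuity at such points, are relative to $X_0$.

**Definition 1.1** ([10, Definition 2.2]). A set $D\subset X_0$ is *self-segment-dense* in $X_0$ if it is dense in $X_0$ and $[a,b]\cap D$ is dense in $[a,b]$ for all $a,b\in D$.

From now on, $D$ denotes such a set.

**Definition 1.2.** A set $S\subset D$ is *segment-convex* if $[a,b]\cap D\subset S$ for all $a,b\in S$. It is *relatively convex* if $D\cap\operatorname{conv}S=S$.

The *Helly number* of a class of sets is the least $h\ge1$ such that every finite family in the class with empty intersection has a subfamily of at most $h$ members with empty intersection. It is $\infty$ if there is no such integer. We write $h(D)$ for the Helly number of the segment-convex sets and $h_c(D)$ for that of the relatively convex sets. For $E\subset X_0$, put

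$$d(E)=\sup\{\dim L:\ \emptyset\ne L\subset E,\ L\text{ convex}\},\qquad d(\emptyset)=-1.$$

Both classes are closed under intersections, and relatively convex sets are segment-convex.

For $A,B\subset V$, write $A\preceq B$ if $A\subset\operatorname{cl}(B-C)$. This relation is reflexive and transitive. Call $O\subset V$ an *upper set* if $O+C\subset O$. For every open upper set $O$,

$$A\preceq B\ \text{ and }\ A\cap O\ne\emptyset\quad\Longrightarrow\quad B\cap O\neq\emptyset. \tag{1.2}$$

**Definition 1.3.** Let $G:X_0\to2^V$.

(i) $G$ is *lower* (respectively, *upper*) *semicontinuous* at $p$ if every open set that meets (respectively, contains) $G(p)$ also meets (respectively, contains) $G(q)$ for all $q$ near $p$.

(ii) $G$ is *properly cone-quasiconcave* on $D$ if $G(a)\preceq G(x)$ or $G(b)\preceq G(x)$ whenever $a,b\in D$ and $x\in[a,b]\cap D$.

(iii) $G$ is *finitely properly cone-quasiconcave* on $D$ if, for every finite $A\subset D$ and every $x\in D\cap\operatorname{conv}A$, some $a\in A$ satisfies $G(a)\preceq G(x)$.

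*Remark 1.4.* Property (ii) follows from the one in [12, Definition 1.5], where no closure is taken. Call $S\subset D$ *$G$-increasing* if $a\in S$, $x\in D$, and $G(a)\preceq G(x)$ imply $x\in S$. Such a set is segment-convex under (ii) and relatively convex under (iii). Unions of $G$-increasing sets are $G$-increasing.

**Definition 1.5.** Let $F:X_0\times X_0\to2^V$ and $k\in\{1,2,\dots,\infty\}$. Write $F(A,y)=\bigcup_{x\in A}F(x,y)$. A point $y_0\in X_0$ is *$k$-dominated* if, for every neighborhood $U$ of $y_0$, every neighborhood $N$ of $0$ in $V$, and every totally bounded set $K\subset F(X_0,y_0)$, there is a **finite** set $Z\subset U\cap D$ with $|Z|\le k$ and

$$K\subset\bigcup_{z\in Z}F(z,z)-C+N. \tag{1.3}$$

**Lemma 1.6.** *Let $G_1,G_2:X_0\to2^V$ be, respectively, lower and upper semicontinuous at $p$. If $p\in\operatorname{cl}\{q:G_1(q)\preceq G_2(q)\}$, then $G_1(p)\preceq G_2(p)$.*

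*Proof.* Otherwise there are $v\in G_1(p)$ and an open symmetric neighborhood $N$ of $0$ such that $v+N+N$ misses $G_2(p)-C$. For all $q$ near $p$, the set $G_1(q)$ meets $v+N$, and $G_2(q)\subset G_2(p)+N$. The open set $v+N$ then misses $G_2(q)-C$, so $G_1(q)\not\preceq G_2(q)$. This is a contradiction. □

The next lemma is a two-point form of [10, Lemma 3.1].

**Lemma 1.7.** *The closure of a segment-convex set is convex. In particular, $D\cap\operatorname{conv}R$ is dense in $\operatorname{conv}R$ for every $R\subset D$.*

*Proof.* If $S$ is segment-convex and $a,b\in S$, then $[a,b]\subset\operatorname{cl}S$. For $t\in[0,1]$, the continuous map $(a,b)\mapsto ta+(1-t)b$ therefore sends $\operatorname{cl}S\times\operatorname{cl}S$ into $\operatorname{cl}S$. For the second assertion take $S=D\cap\operatorname{conv}R$. □

We now adapt Browder's partition of unity argument [1] to $D$.

**Lemma 1.8.** *For each $z\in D$, let $Q(z)\subset D$ be segment-convex with $z\notin Q(z)$. Then there is $y_0\in X_0$ such that*

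$$\bigcap_{z\in U\cap D}Q(z)=\emptyset\quad\text{for every neighborhood }U\text{ of }y_0. \tag{1.4}$$

*Proof.* Otherwise compactness gives an open cover $U_1,\dots,U_s$ of $X_0$ and points $c_l\in D$ with $c_l\in Q(z)$ for all $z\in U_l\cap D$. Let $(\varphi_l)$ be a subordinate partition of unity. By Brouwer's theorem, the map $y\mapsto\sum_l\varphi_l(y)c_l$ has a fixed point $y$ in $\operatorname{conv}\{c_1,\dots,c_s\}$. Put

$$I=\{l:\varphi_l(y)>0\},\qquad U=\bigcap_{l\in I}U_l,\qquad S=\bigcap_{z\in U\cap D}Q(z).$$

The set $S$ is segment-convex and contains $c_l$ for $l\in I$. By Lemma 1.7, $y\in\operatorname{cl}S$. Since $U$ is a neighborhood of $y$, there is $z\in S\cap U$. Then $z\in Q(z)$, a contradiction. □

De Loera, La Haye, Oliveros, and Roldán-Pensado [2, Theorems 1.1 and 1.3] proved the Helly bound $2n$ for dense planar sets and for certain modules in $\mathbb R^n$. The proof of (b) below adapts their dimension reduction and uses Hoffman's description of Helly numbers [6]. Part (a) is classical.

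**Lemma 1.9.** *Let $n<\infty$.*

(a) *If $D$ is convex, or if $X=\mathbb R^n$ and $D=X_0\cap\mathbb Q^n$, then $h(D)\le n+1$.*

(b) *For every self-segment-dense $D$, we have $h_c(D)\le2n$.*

*Proof.* (a) The first case is Helly's theorem. In the second, segment-convex sets are closed under rational convex combinations, so Radon's proof of Helly's theorem applies over $\mathbb Q$.

(b) Call a nonempty finite set $R\subset D$ *independent* if

$$D\cap\bigcap_{r\in R}\operatorname{conv}(R\setminus\{r\})=\emptyset.$$

Nonempty subsets of independent sets are independent. Let $S_1,\dots,S_k$, $k\ge2$, be a minimal family of relatively convex sets with empty intersection. Points $r_i\in\bigcap_{j\ne i}S_j$ are distinct and form an independent set. It thus suffices to prove, by induction on $m=\dim R$, that every independent set satisfies $|R|\le\max\{1,2m\}$.

This holds for $m\le1$, since three collinear points are not independent. Let $m\ge2$, identify $\operatorname{aff}R$ with $\mathbb R^m$, and put $P_r=\operatorname{conv}(R\setminus\{r\})$. If some $P_r$ has empty interior, induction gives $|R|\le1+2(m-1)$.

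Otherwise each $\operatorname{int}P_r$ is a finite intersection of sets $\{\ell>0\}$, where $\ell$ is a nonconstant affine function that is nonnegative on $P_r$. By independence and Lemma 1.7, $\bigcap_r\operatorname{int}P_r=\emptyset$. Among all these affine functions choose a minimal family $\ell_1,\dots,\ell_t$ with $\bigcap_i\{\ell_i>0\}=\emptyset$. Let $q\in\{1,\dots,m\}$ be the rank of their linear parts. Helly's theorem in the quotient by the common kernel of the linear parts gives $t\le q+1$.

Separate the range of $(\ell_1,\dots,\ell_t)$ from the open positive orthant. We get $\lambda_i\ge0$, not all zero, with $\sum_i\lambda_i\ell_i\le0$ everywhere. By minimality, all $\lambda_i$ are positive. Each $\ell_i$ is negative at no more than one point of $R$. Hence all but at most $t$ points of $R$ lie in $\{\ell_1=\dots=\ell_t=0\}$, which is empty or has dimension $m-q$. By induction,

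$$|R|\le q+1+\max\{1,2(m-q)\}\le2m.\qquad\square$$

The last lemma gives a bound that does not involve $\dim X_0$.

**Lemma 1.10.** *Let $S_1,\dots,S_k$ be nonempty pairwise disjoint subsets of $D$ such that the union of every subfamily is segment-convex. Suppose that $E\subset D$ and that $\operatorname{cl}S_i\cap\operatorname{cl}S_j\subset E$ for $i\ne j$. Then*

$$k\le\dim(S_1\cup\dots\cup S_k)+1\qquad\text{and}\qquad k\le d(E)+2.$$

*Proof.* We use induction on $k$. The case $k=1$ is trivial, so let $k\ge2$. Choose $a_j\in S_j$ and intersect all the sets with $\operatorname{conv}\{a_1,\dots,a_k\}$. The hypotheses persist, so we may identify $\operatorname{aff}\bigcup_jS_j$ with $\mathbb R^m$, where $1\le m<\infty$. Put $K_j=\operatorname{cl}S_j$. By Lemma 1.7, every union of sets $K_j$ is convex. We need two observations.

**(A)** *If $S\subset\mathbb R^m$ is segment-convex, and $B\subset D\cap\operatorname{cl}S$ is convex and open in $\operatorname{aff}S$, then $B\subset S$.*

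Indeed, $S\cap B$ is convex and dense in $B$, and a finite-dimensional convex set has the same relative interior as its closure.

It follows that the interiors of the $K_j$ are pairwise disjoint. An open ball in $K_i\cap K_j$ would lie in $D$, and hence in $S_i\cap S_j$.

Call $j$ *full* if $\operatorname{int}K_j\neq\emptyset$. Some index is full, because $\bigcup_jK_j$ has nonempty interior.

**(B)** *If $i$ is full and $j$ is not, then $K_j\subset K_i$.*

Indeed, $K_i\cup K_j$ is convex with nonempty interior, and $K_j$ is nowhere dense. So $\operatorname{int}(K_i\cup K_j)\setminus K_j$ is a subset of $K_i$ that is dense in $K_i\cup K_j$.

*Case 1: exactly one index, say $1$, is full.* The convex set $L=\bigcup_{j\ge2}K_j$ is nowhere dense, so $\dim L\le m-1$. By (B), $L\subset E$. The induction hypothesis gives $k-1\le\dim L+1$, and both inequalities follow.

*Case 2: two indices, say $1$ and $2$, are full.* A hyperplane $H$ separates $K_1$ from $K_2$. Let $H^+$ and $H^-$ be the corresponding open half-spaces. The set $W=K_1\cup K_2$ is convex and has interior points in both of them. Therefore

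$$K_1=W\cap\operatorname{cl}H^+,\qquad K_2=W\cap\operatorname{cl}H^-.$$

The set $M=K_1\cap K_2=W\cap H$ has dimension $m-1$, and $\operatorname{ri}M=H\cap\operatorname{int}W$. Since $M\subset E$, we have $m+1\le d(E)+2$. It remains to prove $k\le m+1$. This is clear for $k=2$, so let $k\ge3$.

Suppose that some $K_j$ with $j\ge3$ has a point $q\notin H$, say $q\in H^+$. The convex set $K_2\cup K_j$ contains $\operatorname{conv}(M\cup\{q\})$. Thus $K_j$ contains $B\cap H^+$ for every sufficiently small ball $B$ centered at a fixed point of $\operatorname{ri}M$. So does $K_1$, contrary to the disjointness of the interiors. Hence $K_j\subset H$ for all $j\ge3$, and (B) gives $K_j\subset M$.

Put $S=\bigcup_{j\ge3}S_j$ and $L=\operatorname{cl}S$. Then $L\subset M\subset D$, so $\operatorname{ri}L\subset S$ by (A). Suppose that $\dim L=m-1$. Then there is an open ball $B\subset W$, centered on $H$, with $B\cap H\subset\operatorname{ri}L$. Choose $a\in S_1\cap B\cap H^+$ and $b\in S_2\cap B\cap H^-$. The segment $[a,b]$ meets $H$ at a point of $\operatorname{ri}L\subset S\subset D$. By segment-convexity this point also belongs to $S_1\cup S_2$, a contradiction.

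Thus $\dim L\le m-2$, and the induction hypothesis gives $k-2\le m-1$. □

## 2. Ky Fan minimax inequalities with few diagonal values

**Theorem 2.1.** *Let $D$ be self-segment-dense in the compact convex set $X_0$, and let $F:X_0\times X_0\to2^V$ satisfy the following conditions.*

(i) *$F(x,\cdot)$ is lower semicontinuous on $X_0$ for every $x\in D$.*

(ii) *$F(\cdot,y)$ is properly cone-quasiconcave on $D$ for every $y\in D$.*

(iii) *$F(\cdot,y)$ is lower semicontinuous at each point of $X_0\setminus D$ for every $y\in X_0$.*

*Then the following statements hold.*

(a) *There is an $h(D)$-dominated point. In particular, there is an $(n+1)$-dominated point if $D$ is convex, or if $X=\mathbb R^n$ and $D=X_0\cap\mathbb Q^n$.*

(b) *If the mappings in (ii) are finitely properly cone-quasiconcave on $D$, there is an $h_c(D)$-dominated point, and hence a $2n$-dominated point.*

(c) *Let $E\subset D$. Suppose also that $F(x,\cdot)$ is upper semicontinuous on $X_0$ for every $x\in D$, and that $F(\cdot,y)$ is upper semicontinuous at each point of $X_0\setminus E$ for every $y\in X_0$. Then there is a $k$-dominated point with*

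$$k=\min\{n+1,\ d(E)+2\}.$$

*If $F$ is single-valued, these extra assumptions hold automatically with $E=D$.*

(d) *If $D$ is convex and, for every $y\in D$, the restriction of $F(\cdot,y)$ to each segment in $D$ is lower semicontinuous, there is a $1$-dominated point.*

*Proof.* A *test family* at $y$ is a nonempty finite family of open upper sets, each of which meets $F(X_0,y)$. We first show that $y$ is $k$-dominated if it has the following property.

> $(*)$ For every neighborhood $U$ of $y$ and every test family $\mathcal O$ at $y$, there is a finite $Z\subset U\cap D$ with $|Z|\le k$ such that every $O\in\mathcal O$ meets $\bigcup_{z\in Z}F(z,z)$.

Let $U$, $N$, and $K\ne\emptyset$ be as in Definition 1.5. Take an open symmetric neighborhood $N'$ of $0$ with $N'+N'\subset N$, and take $v_1,\dots,v_s\in K$ with $K\subset\bigcup_i(v_i+N')$. Apply $(*)$ to the sets $v_i+N'+C$. Then each $v_i$ lies in $\bigcup_{z\in Z}F(z,z)-C+N'$, which gives (1.3).

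Conditions (iii) and (i), with the density of $D$, give the following fact.

> $(**)$ If $a,y\in X_0$ and $F(a,y)$ meets each of finitely many open sets, then there is $a'\in D$ such that $F(a',z)$ meets each of them for all $z$ in some neighborhood of $y$.

For $z\in D$, put

$$Q(z)=\{x\in D:F(x,z)\not\preceq F(z,z)\}.$$

This set is $F(\cdot,z)$-increasing, hence segment-convex, and $z\notin Q(z)$. Fix $y_0$ satisfying (1.4). We verify $(*)$ at this point in cases (a)–(c). Let $U$ and $\mathcal O$ be given.

(a) By $(**)$, after shrinking $U$, there are points $a_O\in D$ such that $F(a_O,z)$ meets $O$ for all $z\in U$ and $O\in\mathcal O$. Put $A=\{a_O:O\in\mathcal O\}$. For $z\in U\cap D$, let $H(z)$ be the smallest segment-convex set containing $A\cap Q(z)$.

There are only finitely many different sets $H(z)$. Since $H(z)\subset Q(z)$, their intersection is empty by (1.4). Hence there is a finite $Z\subset U\cap D$ with $|Z|\le h(D)$ and $\bigcap_{z\in Z}H(z)=\emptyset$. For each $O\in\mathcal O$, some $z\in Z$ therefore satisfies $a_O\notin Q(z)$, that is, $F(a_O,z)\preceq F(z,z)$. By (1.2), $F(z,z)$ meets $O$. This proves $(*)$. The particular cases follow from Lemma 1.9(a).

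(b) The sets $Q(z)$ are now relatively convex. Repeat the proof of (a) with $H(z)=D\cap\operatorname{conv}(A\cap Q(z))$, and use Lemma 1.9(b).

(c) Put $G=F(\cdot,y_0)$. Let $a,b\in D$ and $x\in[a,b]\cap D$. By Lemma 1.6, the sets

$$\{y:F(a,y)\preceq F(x,y)\}\qquad\text{and}\qquad\{y:F(b,y)\preceq F(x,y)\}$$

are closed. They cover $D$ by (ii), so they cover $X_0$. Thus $G$ is properly cone-quasiconcave on $D$, even if $y_0\notin D$.

Let $s$ be the least number of points $a_1,\dots,a_s\in X_0$ such that every $O\in\mathcal O$ meets some $G(a_j)$. By $(**)$, we may take these points in $D$. By minimality and (1.2),

$$\text{no }x\in X_0\text{ satisfies both }G(a_i)\preceq G(x)\text{ and }G(a_j)\preceq G(x)\text{ with }i\ne j. \tag{2.1}$$

Define

$$S_j=\{x\in D:G(a_j)\preceq G(x)\}.$$

These sets are nonempty and, by (2.1), pairwise disjoint. They are $G$-increasing, so all their unions are segment-convex. If $x\in\operatorname{cl}S_j\setminus E$, then Lemma 1.6 with $G_1$ constant gives $G(a_j)\preceq G(x)$. So (2.1) also gives $\operatorname{cl}S_i\cap\operatorname{cl}S_j\subset E$ for $i\ne j$. By Lemma 1.10,

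$$s\le\min\{n+1,d(E)+2\}.$$

By (i), we can shrink $U$ so that, for all $z\in U$ and all $j$, the set $F(a_j,z)$ meets every member of $\mathcal O$ that $G(a_j)$ meets. By (1.4), there are $z_j\in U\cap D$ with $a_j\notin Q(z_j)$. By (1.2), the set $Z=\{z_1,\dots,z_s\}$ satisfies $(*)$.

For a single-valued mapping, lower and upper semicontinuity coincide. This proves the last assertion of (c).

(d) Suppose that $(*)$ with $k=1$ fails at every point. By $(**)$ and compactness, there are a finite open cover $(U_l)$ of $X_0$, nonempty finite families $\mathcal O_l$ of open upper sets, and finite sets $A_l\subset D$ with two properties:

- for $z\in U_l$, the set $F(A_l,z)$ meets every member of $\mathcal O_l$;
- for $z\in U_l\cap D$, the set $F(z,z)$ misses some member of $\mathcal O_l$.

Let $P=\operatorname{conv}\bigcup_lA_l\subset D$. For $z\in P$, define

$$\Gamma(z)=\bigcup_{l:\,z\in U_l}\{x\in P:F(x,z)\text{ meets every member of }\mathcal O_l\}.$$

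This is the intersection of $P$ with an $F(\cdot,z)$-increasing set, so it is convex. By (i), the set $\{z\in P:x\in\Gamma(z)\}$ is open in $P$ for every $x\in P$.

To see that $\Gamma(z)\neq\emptyset$, we use the usual connectedness argument for properly quasiconcave mappings (cf. [5]). Let $a,b\in P$, and suppose that $F(a,z)$ and $F(b,z)$ meet all members of finite families $\mathcal O'$ and $\mathcal O''$ of open upper sets, respectively. The points $x\in[a,b]$ for which $F(x,z)$ meets all members of $\mathcal O'$ form a nonempty relatively open set, and likewise for $\mathcal O''$. These two sets cover $[a,b]$ by (ii) and (1.2), so they intersect. Induction and the first property now give $\Gamma(z)\ne\emptyset$.

Browder's theorem [1] states that a set-valued self-mapping of a nonempty compact convex set with nonempty convex values and open fibers has a fixed point. Thus $z\in\Gamma(z)$ for some $z\in P$, contrary to the second property. □

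Taking singletons for $K$ in Theorem 2.1(a) gives the following local inequality.

**Corollary 2.2.** *Under conditions (i)–(iii), there is $y_0\in X_0$ such that*

$$F(X_0,y_0)\subset\operatorname{cl}\Big(\bigcup_{z\in U\cap D}F(z,z)-C\Big)\quad\text{for every neighborhood }U\text{ of }y_0. \tag{2.2}$$

*Remark 2.3.* If a closed set $B$ with $B-C\subset B$ contains $F(z,z)$ for all $z\in D$ near $y_0$, then it contains $F(X_0,y_0)$. In the setting of [12], the choice $B=\sup_xF(x,x)-C$ gives (1.1), which is [12, Theorem 2.1]. The choice $B=V\setminus\operatorname{int}C$ gives [12, Theorem 2.6]. One point $y_0$ serves for all such $B$.

*Example 2.4.* Let $X_0=D=[0,1]$, $V=\mathbb R^2$, $C=\mathbb R^2_+$, and

$$f(x,y)=(y,1-y)+y(1-y)(x-y)(1,1).$$

Conditions (i)–(iii) hold. The supremum of the diagonal is $(1,1)$, and every $y_0$ satisfies (1.1). Only $0$ and $1$ satisfy (2.2).

When the diagonal of a single-valued mapping is relatively compact, the error term can be removed.

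**Corollary 2.5.** *Let $C$ be closed, let $f:X_0\times X_0\to V$ satisfy (i)–(iii), and let $\{f(z,z):z\in D\}$ be relatively compact. Suppose that $k=\min\{n+1,d(D)+2\}$ is finite. Then there are $y_0\in X_0$ and cluster values $v_1,\dots,v_k$ of $f(z,z)$, as $z\to y_0$ in $D$, such that*

$$f(X_0,y_0)\subset\{v_1,\dots,v_k\}-C.$$

*Here $z=y_0$ is allowed if $y_0\in D$. If $D$ contains no nondegenerate segment, in particular if $D$ is countable, then $k=2$.*

*Proof.* Let $y_0$ be $k$-dominated. Direct the triples $\alpha=(U,N,K)$, with $K\subset f(X_0,y_0)$ finite and nonempty, by shrinking $U$ and $N$ and enlarging $K$. Choose $Z=\{z_1^\alpha,\dots,z_k^\alpha\}$ as in (1.3), with repetitions allowed. Then $z_j^\alpha\to y_0$, and along a subnet $f(z_j^\alpha,z_j^\alpha)\to v_j$ for every $j$.

Let $v\in f(X_0,y_0)$. For some fixed $j$, the relation $v\in f(z_j^\alpha,z_j^\alpha)-C+N$ holds cofinally along this subnet. Since $C$ is closed, $v\le v_j$. □

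We turn to optimality. For an integer $k\ge2$, let $e_1,\dots,e_k$ be the standard basis of $V=\mathbb R^k$, and let $C=\mathbb R^k_+$. Say that $F$ *needs $k$ values* if every section $F(X_0,y)$ contains $e_1,\dots,e_k$, while every set $F(z,z)$, $z\in X_0$, lies in a coordinate axis. Such a mapping has no $(k-1)$-dominated point: take $K=\{e_1,\dots,e_k\}$, $N=(-\frac12,\frac12)^k$, and $U=X_0$.

**Theorem 2.6.** *Let $k\ge2$ be an integer. In each of the following cases there is a bounded mapping $F$ that satisfies (i)–(iii) and needs $k$ values.*

(a) *$X$ is normed, $D$ is any self-segment-dense subset of $X_0$, and $k\le\min\{n+1,d(D)+2\}$. Here $F$ can be single-valued.*

(b) *$D$ is any self-segment-dense subset of $X_0$, and $k\le n+1$.*

(c) *$X_0=[-1,1]^n$, $D=(X_0\cap\mathbb Q^n)\setminus\{0\}$, and $k=2n$.*

(d) *$k\ge3$ is arbitrary, and $X_0\subset\mathbb R^2$ and a countable $D$ are suitably chosen.*

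*In (b) and (c), the mappings in (ii) can be finitely properly cone-quasiconcave on $D$.*

*Proof.* For a point $x$ of a simplex with vertices $r_1,r_2,\dots$, let $\iota(x)$ be the largest index with a positive barycentric coordinate. At a convex combination with positive weights, $\iota$ equals the maximum of its values at the combined points.

(a) Choose a $(k-2)$-simplex $L\subset D$ with vertices $r_1,\dots,r_{k-1}$, and a point $r_k\in X_0\setminus\operatorname{aff}L$. Put $P=\operatorname{conv}\{r_1,\dots,r_k\}$ and $\rho=\operatorname{dist}(\cdot,P)$. Choose a continuous affine function $\ell$ with $\ell|_L=0$ and $\ell(r_k)=1$. Define

$$\phi(x)=\begin{cases}\max\{0,1-\rho(x)/\ell(x)\},&\ell(x)>0,\\0,&\ell(x)\le0,\end{cases}\qquad g(x)=\begin{cases}e_{\iota(x)},&x\in L,\\ \phi(x)e_k,&x\notin L.\end{cases}$$

If $x\notin L$ and $\ell(x)=0$, then $\rho(x)>0$, so $\phi$ vanishes near $x$. Hence $g$ is continuous at every point outside $L$.

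Let $x$ lie strictly between $a,b\in X_0$. We show that $g(x)\ge g(a)$ or $g(x)\ge g(b)$. This is clear if $g(a)=0$, if $g(b)=0$, or if $a,b\in L$. In the remaining case, let $t>0$ be the least value of $\phi$ at an endpoint outside $L$. The convex function $\rho-(1-t)\ell$ is nonpositive at both endpoints, hence at $x$. Also $\ell(x)>0$. Thus $g(x)\ge te_k$, which is the value of $g$ at an endpoint.

So $F(x,y)=\{g(x)\}$ satisfies (i)–(iii). It needs $k$ values, since $g(r_i)=e_i$ for all $i$.

(b) Choose affinely independent $r_1,\dots,r_k\in D$, and let $P$ be their convex hull. Put $F(x,y)=\{0,e_{\iota(x)}\}$ for $x\in D\cap P$, and $F(x,y)=\{0\}$ otherwise. Condition (i) is trivial. The finite form of (ii) follows from the property of $\iota$ and from the fact that all values contain $0$. That fact also gives (iii), since $F(x,y)=\{0\}$ for $x\notin D$. Clearly $F$ needs $k$ values.

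(c) We use the coordinate half-spaces that also give the lower bounds for Helly numbers in [2]. Choose $c_1,\dots,c_n>0$ with pairwise irrational ratios, and list the functionals $x\mapsto\pm c_ix_i$ as $\ell_1,\dots,\ell_k$. Let $r_j$ be the signed unit coordinate vector with $\ell_j(r_j)>0$. Then $\ell_j(r_i)\le0$ for $i\ne j$. The sets

$$W_j=\{y\in X_0:\ell_j(y)>\ell_i(y)\text{ for all }i\ne j\}$$

are open and disjoint. They cover $D$, and $\ell_j>0$ on $W_j$.

For $x\notin D$, put $F(x,y)=\{0\}$. For $x\in D$, let $F(x,y)$ consist of $0$ and of those $e_i$ for which

$$x=r_i\qquad\text{or}\qquad y\in W_i\cup\bigcup_{j:\,\ell_j(x)\le0}W_j.$$

For fixed $x$ this is an open condition on $y$, so (i) holds. Condition (iii) holds as in (b). For $x\in D$ and $y\in W_j$,

$$F(x,y)=\begin{cases}\{0,e_1,\dots,e_k\},&\ell_j(x)\le0,\\ \{0,e_j\},&\ell_j(x)>0.\end{cases}$$

This gives the finite form of (ii), and $F(z,z)=\{0,e_j\}$ for $z\in D\cap W_j$. Since $e_i\in F(r_i,y)$ for every $y$, the mapping needs $k$ values.

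(d) Take points $r_i=(s_i,t_i)$, $1\le i\le k$, whose $2k$ coordinates are algebraically independent over $\mathbb Q$. Let $X_0$ be their convex hull, and let $D$ be the set of their rational convex combinations. Then $D$ is self-segment-dense. Each $x\in D$ has a unique rational coefficient vector $\lambda(x)$. Let $\iota(x)$ now be the largest index in its support.

Let $x\in D$ lie strictly between $a,b\in D$. Put $\alpha=\lambda(x)-\lambda(a)$ and $\beta=\lambda(b)-\lambda(a)$. Then

$$0=\det(x-a,b-a)=\sum_{i,j}(\alpha_i\beta_j-\alpha_j\beta_i)s_it_j.$$

Algebraic independence gives $\alpha=\tau\beta$ for some $\tau$. Since $x-a=\tau(b-a)$, we have $0<\tau<1$. Hence $\iota(x)=\max\{\iota(a),\iota(b)\}$. The mapping equal to $\{0,e_{\iota(x)}\}$ for $x\in D$ and to $\{0\}$ otherwise therefore satisfies (i)–(iii) and needs $k$ values. □

*Remark 2.7.* (a) All these examples satisfy the hypotheses of [12, Theorem 2.1]. Theorems 2.1(c) and 2.6(a) determine the optimal number for single-valued mappings on every pair $(X_0,D)$ in a normed space. By Theorem 2.6(b), the upper semicontinuity assumptions in Theorem 2.1(c) cannot simply be omitted. We do not claim that the bound $h(D)$ is optimal for every $D$.

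(b) For $k\ge5$, Theorem 2.1(b) shows that the mapping in Theorem 2.6(d) is not finitely properly cone-quasiconcave in $x$. So the two notions in Definition 1.3 differ on self-segment-dense sets. The proof in [12] applies the finite form, although the two-point form is assumed. The proof of Theorem 2.1(a) uses only the two-point form.

## 3. Applications

Let $L(X,V)$ be the space of continuous linear operators from $X$ to $V$. For $\mathcal A\subset L(X,V)$, write $\langle\mathcal A,x\rangle=\{Ax:A\in\mathcal A\}$. We consider the variational inequality of [12, Section 3] with an additional term $\Phi$, which may be discontinuous.

**Theorem 3.1.** *Let $T:X_0\to2^{L(X,V)}$ and $\Phi:X_0\to2^V$. Suppose that the mapping $x\mapsto\langle Tx,x-y\rangle+\Phi(x)$ is*

(i) *properly cone-quasiconcave on $D$ for every $y\in D$;*

(ii) *lower semicontinuous at each point of $X_0\setminus D$ for every $y\in X_0$.*

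*Then there is $y_0\in X_0$ with the following property. For all neighborhoods $U$ of $y_0$ and $N$ of $0$, every totally bounded subset of*

$$\bigcup_{x\in X_0}\big(\langle Tx,x-y_0\rangle+\Phi(x)\big)$$

*lies in $\bigcup_{z\in Z}\Phi(z)-C+N$ for some finite $Z\subset U\cap D$ with $|Z|\le h(D)$. If $T$ and $\Phi$ are single-valued, the same holds with $\min\{n+1,d(D)+2\}$ in place of $h(D)$.*

*Proof.* Put $F(x,y)=\langle Tx,x-y\rangle+\Phi(x)$. For fixed $x$, the graph of $F(x,\cdot)$ is the union of the graphs of the continuous maps $y\mapsto A(x-y)+w$, with $A\in Tx$ and $w\in\Phi(x)$. Hence $F(x,\cdot)$ is lower semicontinuous. Since $F(z,z)=\Phi(z)$, the assertions follow from Theorem 2.1(a) and (c). □

For $\Phi=\{0\}$ and closed $C$, we obtain $\langle Tx,x-y_0\rangle\subset-C$ for all $x\in X_0$. This is [12, Theorem 3.1] without the boundedness and minihedral assumptions. Corollary 2.5, applied to the same $F$, gives the following exact alternative.

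**Corollary 3.2.** *In Theorem 3.1, let $T$ and $\Phi$ be single-valued, let $C$ be closed, and let $\Phi(D)$ be relatively compact. Suppose that $D$ contains no nondegenerate segment. Then there are $y_0\in X_0$ and cluster values $v_1,v_2$ of $\Phi|_D$ at $y_0$, in the sense of Corollary 2.5, such that every $x\in X_0$ satisfies*

$$\langle Tx,x-y_0\rangle+\Phi(x)\le v_1\qquad\text{or}\qquad\langle Tx,x-y_0\rangle+\Phi(x)\le v_2.$$

## References

1. F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.
2. J. A. De Loera, R. N. La Haye, D. Oliveros, and E. Roldán-Pensado, *Helly numbers of algebraic subsets of $\mathbb R^d$*, arXiv:1508.02380.
3. K. Fan, "A minimax inequality and applications" in *Inequalities III*, Academic Press, New York, 1972, 103–113.
4. F. Ferro, *Minimax type theorems for n-valued functions*, Ann. Mat. Pura Appl. (4) **132** (1982), 113–130.
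5. F. Ferro, *A minimax theorem for vector-valued functions*, J. Optim. Theory Appl. **60** (1989), 19–31.
6. A. J. Hoffman, *Binding constraints and Helly numbers*, Ann. New York Acad. Sci. **319** (1979), 284–288.
7. S. Jafari, *Optimality conditions for solving nonconvex set-valued equilibrium problems*, Math. Anal. Convex Optim. **1** (2020), no. 1, 119–128.
8. S. Jafari, A. Farajzadeh, and S. Moradi, *Locally densely defined equilibrium problems*, J. Optim. Theory Appl. **170** (2016). DOI 10.1007/s10957-016-0950-x.
9. S. László, *Vector equilibrium problems on dense sets*, J. Optim. Theory Appl. **170** (2016), 437–457.
10. S. László and A. Viorel, *Densely defined equilibrium problems*, J. Optim. Theory Appl. **166** (2015), 52–75.
11. Z. F. Li and S. Y. Wang, *A type of minimax inequality for vector-valued mappings*, J. Math. Anal. Appl. **227** (1998), 68–80.
12. C.-L. Zhang, *Ky Fan minimax inequalities for set-valued mappings on dense sets*, Ann. Funct. Anal. **10** (2019), no. 4, 496–508.
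13. Y. Zhang and S. J. Li, *Ky Fan minimax inequalities for set-valued mappings*, Fixed Point Theory Appl. **2012**, no. 64.
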